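# A LONG STEP INTERIOR POINT ALGORITHM WITH COORDINATE CORRECTORS FOR LINEAR OPTIMIZATION AND NETWORK FLOWS

Claude

*Autonomous unpublished manuscript*

Classical long step interior point algorithms aim at a constant fraction of the duality gap, but their guaranteed step size is of order $1/n$. We keep the large neighborhood and the adaptive barrier parameter of Salahi's algorithm, and show that a direction admitting a constant step size can be computed deterministically from one projection matrix by $O(n\log^2n)$ single-coordinate corrections. From a feasible starting point in the neighborhood, $O(\log\frac{(x^0)^Ts^0}{\epsilon})$ iterations suffice. The projection may be replaced by a suitable sparse preconditioner. This gives randomized algorithms that use $n\log^{O(1)}n$ real arithmetic operations and, with high probability, solve two classes of problems with $n$ variables and polynomially bounded data. Minimum cost flow problems with integer data are solved exactly. Feasible box-constrained problems with at most two nonzeros per column, including generalized flows, are solved to inverse polynomial accuracy in the objective and the equations.

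*Keywords:* linear optimization, interior point methods, long step algorithms, large neighborhood, minimum cost flow, generalized flow

*Classification:* 90C05, 90C35, 90C51

## 1. INTRODUCTION

Let $A\in\mathbb R^{m\times n}$ have rank $m$. We study the pair of problems

$$\text{(P)}\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad\text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Since $s$ determines $y$, we write iterates as $(x,s)$. Products and quotients of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Assume that the set $\mathcal F^0$ of positive feasible pairs is nonempty. For each $\mu>0$ it contains a unique pair with $x(\mu)s(\mu)=\mu e$, called the $\mu$-center [21]. With $\mu_g=x^Ts/n$, long step algorithms work in the neighborhood

$$\mathcal N_\infty^-(\gamma)=\{(x,s)\in\mathcal F^0: xs\ge\gamma\mu_ge\}.$$

Fix a constant $\tau\ge2$ and put $\gamma=1/\tau$. Salahi [17] chooses the barrier parameter as the smaller root of $\mu_g/\mu+\log(\mu/\mu_h)=\tau$, where $\mu_h$ is the geometric mean of $xs$. In $\mathcal N_\infty^-(\gamma)$ this root satisfies

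$$\frac{\mu_g}{2\tau}\le\mu\le\frac{\mu_g}{\tau}.\tag{1}$$

He proves a step size of order at least $1/n$ along the Newton direction, and hence an $O(n\log\frac{(x^0)^Ts^0}{\epsilon})$ iteration bound. The runs he reports take only 16 to 62 iterations. This contrast leads us to ask how much work it really takes to reach a target of the form (1).

Modified directions improve the factor $n$ to $\sqrt n$ [1], and implementations lengthen the step by correctors that reuse one factorization [8]. The work closest to ours is that of Jiang, Kyng and Zöcklein [11]. They reach such a target using one projection matrix and $n^2\log^{O(1)}n$ randomized coordinate steps, and thereby solve linear programs in expected matrix multiplication time.

We show that a nearly linear number of deterministic coordinate corrections is enough, and that the projection can be replaced by a preconditioner for the infinity norm (Theorem 2.5). When the preconditioner is sparse, a whole long step costs little more than reading it. We obtain three consequences.

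* For general $A$ and a starting point in $\mathcal N_\infty^-(\gamma)$, the gap is reduced to $\epsilon$ deterministically in $n^{\omega+o(1)}\lceil\log\frac{(x^0)^Ts^0}{\epsilon}\rceil$ operations, where $\omega$ is the exponent of matrix multiplication (Corollary 2.6). The deterministic bound of [3] has additional terms, including $n^{2+1/6}$.
* Minimum cost flow with $n$ arcs and polynomially bounded integer data is solved exactly, with high probability, in $\tilde O(n)$ operations (Theorem 3.4). This includes maximum flow with such capacities, and bipartite matching. For $m$ nodes, the best earlier bounds known to us are $n^{1+o(1)}$ [5] and $\tilde O(n+m^{3/2})$ [4].
* Feasible box-constrained problems with at most two nonzeros per column and polynomially bounded data are solved to inverse polynomial accuracy, with high probability, in $\tilde O(n)$ operations (Theorem 4.3). For generalized flows, the best earlier bound known to us is $\tilde O(n+m^{3/2})$ [10]. On sparse networks it is of the same order as the bound $\tilde O(n^{3/2})$ of [6].

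Here $\tilde O$ hides a fixed power of $\log n$. *Operations* are arithmetic operations, square roots and comparisons on real numbers. *With high probability* means with probability at least $1-n^{-C}$, for any fixed $C$.

The bound in the following lemma is classical. Its use for recentering, together with the parametrization (2) below and a coordinate form of mirror descent, is taken from [11].

**Lemma 1.1.** Let $(x,s)\in\mathcal N_\infty^-(\gamma)$ and let $\mu$ satisfy (1). Put

$$X=\operatorname{diag}(x),\quad L=\ker AX,\quad v=\frac{xs}{\mu},\quad\xi^*=\frac{x(\mu)}{x},\quad\sigma^*=\frac{x\,s(\mu)}{\mu}.$$

Then $v\ge e$, $e^Tv\le2\tau n$, $\xi^*\sigma^*=e$, $\xi^*-e\in L$, $\sigma^*-v\in L^\perp$, and

$$\|\xi^*\|_1+\|\sigma^*\|_1\le3\tau n.$$

*Proof.* The first five statements follow from (1) and the definitions. Expanding $(\xi^*-e)^T(\sigma^*-v)=0$ gives $v^T\xi^*+e^T\sigma^*=n+e^Tv\le3\tau n$. Now use $v\ge e$. □

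## 2. LONG STEP ALGORITHM WITH COORDINATE CORRECTORS

We keep the notation of Lemma 1.1. The algorithm accesses $L$ through a description that may use auxiliary variables. For $N\ge n$, let $J:\mathbb R^n\to\mathbb R^N$ append zeros.

**Definition 2.1.** A *$\kappa$-preconditioner* at $x$ is a pair $K\in\mathbb R^{k\times N}$, $E\in\mathbb R^{N\times n}$ such that

(a) $N+k\le\kappa n$, and the spectral norm of $K$ is at most 1;

(b) $J^TE=I$, $\|Eu\|_1\le\kappa\|u\|_1$ for all $u$, and $KEu=0$ for $u\in L$;

(c) $\operatorname{dist}_\infty(J^Tr,L)\le\kappa\|Kr\|_\infty$ for all $r\in\mathbb R^N$.

A *repair* of $r$ is a vector $u\in L$ with $\|J^Tr-u\|_\infty\le3\kappa\|Kr\|_\infty$.

We first write the equations of the $\mu$-center in an unconstrained variable $z=(a,\lambda)\in\mathbb R^N\times\mathbb R^k$. Define $\xi,\sigma\in\mathbb R^N$ by

$$\xi_i=\tfrac12\Big(a_i+\sqrt{a_i^2+4}\Big)\ \ (i\le n),\qquad\xi_i=a_i\ \ (i>n),\qquad\sigma=\xi-a.\tag{2}$$

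Thus $\xi_i>0$ and $\xi_i\sigma_i=1$ for $i\le n$, while $\sigma_i=0$ for $i>n$. Put

$$p=K(\xi-Je),\qquad g=Jv+K^T(\lambda+p)-\sigma,\qquad h=Kg-p,\qquad G(z)=(g,h).\tag{3}$$

The terms $K^Tp$ and $Kg$ provide damping, as in projection methods for monotone problems [19]. For the analysis we also need

$$\mathcal D(z)=\sum_{i=1}^n(\xi_i\sigma_i^*+\sigma_i\xi_i^*-2).$$

Each summand is nonnegative, since its first two terms are positive and reciprocal.

**Lemma 2.2.** Let $R=10\kappa\tau n$. There is a point $z^*$ with $N+k+\|z^*\|_1\le R$ such that, for all $z$,

$$G(z)^T(z-z^*)\ge\tfrac12\|G(z)\|^2+\mathcal D(z).\tag{4}$$

*Proof.* Let $w^*=\sigma^*-v\in L^\perp$. By (c), $|(Jw^*)^Tr|\le\kappa\|w^*\|_1\|Kr\|_\infty$ for all $r$. The Hahn–Banach theorem therefore gives $\lambda^*$ with

$$K^T\lambda^*=Jw^*,\qquad\|\lambda^*\|_1\le\kappa\|w^*\|_1.$$

Let $a^*=Je+E(\xi^*-e)-J\sigma^*$ and $z^*=(a^*,\lambda^*)$. At $z^*$, formula (2) gives $\xi=Je+E(\xi^*-e)$ and $\sigma=J\sigma^*$, so $p$, $g$ and $h$ vanish. By Lemma 1.1,

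$$\|z^*\|_1\le3\tau n+\kappa\big(\|\xi^*-e\|_1+\|\sigma^*-v\|_1\big)\le9\kappa\tau n.$$

Let $\Delta$ denote the value at $z$ minus the value at $z^*$. Then $p=K\Delta\xi$ and $g=K^T(\Delta\lambda+p)-\Delta\sigma$. Hence

$$\begin{aligned}
g^T\Delta\xi&=p^T\Delta\lambda+\|p\|^2-\Delta\xi^T\Delta\sigma,\\
-g^T\Delta\sigma&=\|g\|^2-(Kg)^T(\Delta\lambda+p),\\
h^T\Delta\lambda&=(Kg)^T\Delta\lambda-p^T\Delta\lambda.
\end{aligned}$$

We have $\Delta a=\Delta\xi-\Delta\sigma$ and $-\Delta\xi^T\Delta\sigma=\mathcal D(z)$. Adding the three equations gives

$$G(z)^T(z-z^*)-\mathcal D(z)=\|p\|^2+\|g\|^2-p^TKg=\tfrac12\|h\|^2+\tfrac12\|p\|^2+\|g\|^2-\tfrac12\|Kg\|^2.$$

Since $\|Kg\|\le\|g\|$, this proves (4). □

We now describe the corrector. Set

$$\Gamma=6R\log(1+R),\qquad T=\frac{12\Gamma}{n},\qquad\eta=\frac1{2\sqrt T}.$$

The *grid* consists of the numbers $\pm\zeta_j$, where

$$\zeta_0=0,\qquad\zeta_{j+1}=\zeta_j+\eta\sqrt{1+\zeta_j}.$$

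Let $\varphi$ be the odd continuous function with slope $1/(1+\zeta_j)$ on $[\zeta_j,\zeta_{j+1}]$. Since $\eta\le1$,

$$\frac1{1+|r|}\le\varphi'(r)\le\frac2{1+|r|},\qquad|\varphi(r)|\le2\log(1+|r|).\tag{5}$$

Starting from $z(0)=0$, follow the process

$$\frac{d}{dt}\varphi(z_i(t))=-G_i(\tilde z(t)),\qquad0\le t\le T,\tag{6}$$

where $\tilde z_i(t)$ is the grid point most recently visited by $z_i$. A change of one coordinate of $\tilde z$ is called a *correction*. Between corrections every $\varphi(z_i)$ is affine in $t$, so the time of the next correction is found by solving scalar linear equations. A bar will denote the average over $[0,T]$ of a quantity evaluated at $\tilde z(t)$.

Process (6) is a quantized state approximation [13] of mirror descent with a regularizer close to the hyperbolic entropy [7]. The essential choice is the spacing of the grid, which is proportional to $\sqrt{1+|z_i|}$. With this spacing, the 1-norm of $z$ controls both the quantization error and the number of corrections.

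**Lemma 2.3.** Process (6) makes at most $6\Gamma T$ corrections, and

$$\|\bar G\|_\infty\le\frac1{120\kappa\tau},\qquad\bar{\mathcal D}\le\frac n{12}.$$

*Proof.* Write $G$ and $\mathcal D$ for the values at $\tilde z(t)$, and put

$$V=\sum_i\int_{z_i^*}^{z_i}(r-z_i^*)\varphi'(r)\,dr,\qquad S=\sum_i(1+|z_i|).$$

Every term of $V$ is nonnegative, and $V(0)\le2R\log(1+R)$ by (5). If $|r|\ge1+2|z_i^*|$, then $|r-z_i^*|\varphi'(r)\ge1/2$. Thus the $i$th term is at least $\frac12(|z_i|-1-2|z_i^*|)$, and

$$S\le2(V+R).$$

The numbers $z_i$ and $\tilde z_i$ lie in a common closed cell of the grid, so $\|z-\tilde z\|^2\le\eta^2S$. Consider an initial time interval in $[0,T]$ that contains finitely many corrections. On it, (4) gives

$$\dot V=-G^T(z-z^*)\le-\tfrac12\|G\|^2-\mathcal D+\eta\sqrt S\,\|G\|\le-\tfrac14\|G\|^2-\mathcal D+\frac{V+R}{2T}.$$

Consequently the function

$$U(t)=V(t)+R+\int_0^t\big(\tfrac14\|G\|^2+\mathcal D\big)$$

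satisfies $\dot U\le U/(2T)$. Hence $U\le2U(0)\le\Gamma$, and

$$S\le2\Gamma,\qquad\int\|G\|^2\le4\Gamma,\qquad\int\mathcal D\le\Gamma.\tag{7}$$

Each correction of coordinate $i$ is preceded by its own crossing of a whole cell $\pm[\zeta_j,\zeta_{j+1}]$. During the crossing, $\varphi(z_i)$ changes by $\eta/\sqrt{1+\zeta_j}$ and $|z_i|\ge\zeta_j$. The crossing therefore contributes at least $\eta$ to $\int\sqrt{1+|z_i|}\,|G_i|$. By the Cauchy–Schwarz inequality and (7), the number of corrections is at most

$$\frac1\eta\int\sqrt S\,\|G\|\le2\sqrt T\cdot\sqrt{2\Gamma}\cdot\sqrt{4\Gamma T}\le6\Gamma T.$$

In particular, corrections cannot accumulate, and (7) holds on all of $[0,T]$. This gives $\bar{\mathcal D}\le\Gamma/T=n/12$.

Finally, integrating (6) yields

$$T|\bar G_i|=|\varphi(z_i(T))|\le2\log(2\Gamma)\le6\log(1+R),$$

where we used $2\Gamma\le12R^2\le(1+R)^3$. Since $T=720\kappa\tau\log(1+R)$, the proof is complete. □

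The averages supply the search direction.

**Algorithm.**

> A neighborhood parameter $\tau\ge2$, with $\gamma=1/\tau$ and $\alpha=1-\frac1{8\tau}$;
> an accuracy $\epsilon>0$; a point $(x,s)=(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$.
>
> **while** $x^Ts>\epsilon$
>
> 1. Choose any $\mu$ satisfying (1), for example by the rule of [17].
> 2. Compute a $\kappa$-preconditioner at $x$ and run process (6).
> 3. Let $u$ be a repair of $\bar\xi-Je-\bar g$, and let $w=E^TK^T(\bar\lambda+\bar p)$.
> 4. Replace $(x,s)$ by $(x^+,s^+)=(x+\alpha xu,\ s+\alpha\mu w/x)$.
>
> **end**

**Theorem 2.4.** The new iterate is strictly feasible and satisfies

$$x^+s^+\ge\tfrac34\mu e,\qquad(x^+)^Ts^+\le\tfrac32n\mu.$$

In particular, it lies in $\mathcal N_\infty^-(1/2)\subseteq\mathcal N_\infty^-(\gamma)$.

*Proof.* We have $u\in L$, and $w\in L^\perp$ by (b). So the equations of (P) and (D) are preserved. Moreover $x^+s^+=\mu(e+\alpha u)(v+\alpha w)$.

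The relations (3) are affine in $(\xi,\sigma,\lambda)$, so they hold for the averages. They give

$$K(\bar\xi-Je-\bar g)=-\bar h,\qquad v+w=J^T\bar\sigma+E^T\bar g.$$

By (b), $\|E^T\bar g\|_\infty\le\kappa\|\bar g\|_\infty$. With $\delta=1/(30\tau)$, Lemma 2.3 and the definition of a repair imply

$$\|e+u-J^T\bar\xi\|_\infty\le\delta,\qquad\|v+w-J^T\bar\sigma\|_\infty\le\delta.\tag{8}$$

Since $v\ge e$ and $\delta\le1-\alpha$, it follows that

$$e+\alpha u\ge\alpha J^T\bar\xi>0,\qquad v+\alpha w\ge\alpha J^T\bar\sigma>0.$$

The Cauchy–Schwarz inequality gives $\bar\xi_i\bar\sigma_i\ge1$ for $i\le n$. Hence $x^+s^+\ge\alpha^2\mu e\ge\frac34\mu e$.

The vectors $e+u-\xi^*$ and $v+w-\sigma^*$ are orthogonal. By (8) and Lemma 1.1,

$$(e+u)^T(v+w)=(e+u)^T\sigma^*+(v+w)^T\xi^*-n\le n+\bar{\mathcal D}+3\tau\delta n\le\tfrac54n.$$

Since $u^Tw=0$, we conclude that

$$(e+\alpha u)^T(v+\alpha w)=(1-\alpha)e^Tv+\alpha(e+u)^T(v+w)\le\tfrac14n+\tfrac54n.\qquad\square$$

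**Theorem 2.5.** Suppose that a $\kappa$-preconditioner and a repair procedure are available at each iterate. The Algorithm stops after at most

$$\left\lceil\frac{\log((x^0)^Ts^0/\epsilon)}{\log(2\tau/3)}\right\rceil$$

iterations. Each iteration uses one preconditioner, one repair, $O(1)$ products with $K$, $K^T$ and $E^T$, and $O(\kappa^2n\log^2(\kappa n))$ corrections. If every row and column of $K$ has at most $\varrho$ nonzeros, a correction takes $O(\varrho^3\log(\kappa n))$ operations.

*Proof.* By Theorem 2.4 and (1), each iteration multiplies the gap by at most $3/(2\tau)$. Lemma 2.3 bounds the number of corrections.

A correction changes either one pair $(\xi_i,\sigma_i)$ or one entry of $\lambda$. By (3), the resulting change of $G$ involves one column of each of some of the matrices

$$I,\quad K,\quad K^T,\quad K^TK,\quad KK^T,\quad KK^TK.\tag{9}$$

It therefore affects $O(\varrho^3)$ entries. For each $i$, store $\varphi(z_i)$ at the last time that $G_i$ or $\tilde z_i$ changed. Keep in a heap the time at which $z_i$ would next reach a grid point adjacent to $\tilde z_i$. Only the affected keys need updating. The integrals defining the averages are updated in the same way, and grid points are generated as they are needed. □

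**Corollary 2.6.** For any $A$ of full row rank, an iteration can be performed deterministically by computing one projection matrix and doing $O(n^2\log^2n)$ further operations. Thus, from a point in $\mathcal N_\infty^-(\gamma)$, the gap is reduced to $\epsilon$ in $n^{\omega+o(1)}\lceil\log\frac{(x^0)^Ts^0}{\epsilon}\rceil$ operations.

*Proof.* Take $E=I$ and $K=XA^T(AX^2A^T)^{-1}AX$. Since $r-Kr\in L$, this is a 2-preconditioner and $r-Kr$ is a repair. Every matrix in (9) equals $I$ or $K$. A correction, including a scan for the next one, therefore takes $O(n)$ operations. □

## 3. NETWORK FLOWS

In this section and the next we consider

$$\text{(Q)}\qquad\min\{c^Tx: Fx=b,\ 0\le x\le q\},$$

where $F$ has $n$ columns, no zero row, and at most two nonzeros in each column. The data are *polynomially bounded*: for some $W$ with $1\le W\le n^{O(1)}$, all entries of $F,b,c,q$ have modulus at most $W$, and $q\ge e/W$. The accuracy satisfies $n^{-O(1)}\le\epsilon\le1$. Hidden constants may depend on these exponents.

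We bring (Q) to the form (P) by the usual penalty construction. Write $F=F_1+F_2$, where each term has at most one nonzero per column. Let $\Pi=\lceil W+12nW^3/\epsilon\rceil$ and $M=8nW^2\Pi$. With all variables nonnegative, consider

$$\begin{aligned}
\min\quad&c^Tx+\Pi e^T(r^++r^-)+\sum_j\lceil16M/q_j\rceil(t_j^++t_j^-)\\
\text{s.t.}\quad&F_1x-F_2x'+r^+-r^-=b-F_2q,\\
&-x-x'+t^+-t^-=-q.
\end{aligned}\tag{10}$$

From now on $A$ is the matrix of (10). It has at most $8n$ columns, each with one or two nonzeros, and it contains an identity matrix. We take $\tau=2$.

**Lemma 3.1.** (i) Problem (10) has an explicit starting point in $\mathcal N_\infty^-(1/2)$ from which the Algorithm stops in $O(\log n)$ iterations. Before it stops, all primal variables lie between $n^{-O(1)}$ and $n^{O(1)}$.

(ii) Let (Q) be feasible, with optimal value $\mathrm{opt}$. At a feasible point of (10) of value at most $\mathrm{opt}+\epsilon$, the sum $\chi$ of all entries of $r^\pm,t^\pm$ is at most $\epsilon/(4W)$. The vector $\hat x=\min(x,q)$ satisfies $c^T\hat x\le\mathrm{opt}+\epsilon$ and $\|F\hat x-b\|_1\le\epsilon$.

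*Proof.* (i) Take $x=x'=q/2$ and $t^\pm=q/16$. Let $r^+$ and $r^-$ be $8nW^2e$ plus the positive and negative parts of $b-Fq/2$, respectively. Take multipliers $0$ on the first block of equations and $2M/q_j$ on the second. All complementarity products then lie in $[\frac78M,\frac54M]$. This proves the claim about the starting point, and Theorem 2.5 gives the iteration bound.

For the full vectors of primal variables and dual slacks, orthogonality gives

$$x^Ts^0+s^Tx^0=x^Ts+(x^0)^Ts^0\le2(x^0)^Ts^0.$$

Hence $x$ and $s$ are polynomially bounded above. The lower bound on $x$ follows from $x_is_i\ge\mu_g/2$ and $x^Ts>\epsilon$.

(ii) Every penalty coefficient is at least $\Pi$, so $c^Tx+\Pi\chi\le\mathrm{opt}+\epsilon$. Since $x\le q+t^+$, we have $c^Tx\ge-nW^2-W\chi$. Also $\mathrm{opt}\le nW^2$. Thus $(\Pi-W)\chi\le3nW^2$, which bounds $\chi$. The remaining claims follow from $\|\hat x-x\|_1\le\chi$, $\Pi\ge W$ and $Fx-b=F_2(t^+-t^-)-r^++r^-$. □

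Our sparse preconditioners are built from the congestion approximators that Sherman [18] used for approximate undirected flows. In an undirected capacitated graph, the *congestion* of a flow is the largest ratio of its modulus on an edge to the capacity of that edge. We write $\partial S$ for the set of edges leaving a vertex set $S$. The following result is due to Räcke, Shah and Täubig [16], with the running time of Peng [15]; see also [14]. It is our only source of randomness.

**Theorem 3.2** ([15, 16]). Consider a connected undirected graph with $O(n)$ edges and capacities between $n^{-O(1)}$ and $n^{O(1)}$. In $\tilde O(n)$ time one can compute, with high probability, a family $\mathcal S$ of nonempty proper vertex sets with the following properties. Each vertex belongs to at most $d=\log^{O(1)}n$ sets. Every demand vector that sums to zero, and whose sum over each $S\in\mathcal S$ has modulus at most $\operatorname{cap}(\partial S)$, can be routed with congestion at most $\Lambda_0=\log^{O(1)}n$.

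A *graph model of quality $\Lambda$* for $L=\ker AX$ is a graph as in Theorem 3.2 with the following additional structure. Each edge has an orientation, a column index $j$, and a coefficient of modulus at most its capacity. Each index is used by at most four edges. A vector $u$ induces the flow that puts the coefficient times $u_j$ on each edge. We require that

* every $u\in L$ induces a circulation;
* if the flow induced by $u$ has the same net outflows as some flow of congestion $\theta$, then $\operatorname{dist}_\infty(u,L)\le\Lambda\theta$.

**Lemma 3.3.** At an iterate from Lemma 3.1, suppose that a graph model of quality $\Lambda=O(\log n)$ is given. Then, with high probability, the iteration can be performed in $\tilde O(n)$ operations.

*Proof.* Compute $\mathcal S$. For $S\in\mathcal S$, let $(Cu)_S$ be the net outflow from $S$ of the flow induced by $u$, divided by $\operatorname{cap}(\partial S)$. The matrix $C$ has $\tilde O(n)$ nonzeros and vanishes on $L$. With $\kappa_0=\max(1,\Lambda\Lambda_0)$,

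$$\|Cu\|_\infty\le\|u\|_\infty,\qquad\operatorname{dist}_\infty(u,L)\le\kappa_0\|Cu\|_\infty.\tag{11}$$

The rows of $C$ may be long, so we split them. For each $S$, take a balanced binary tree whose leaves are the edges of $\partial S$. Let $H=O(\log n)$ bound the heights of these trees. The value of a leaf is the outward flow on its edge divided by the capacity. It is a multiple of some $u_j$ by a number in $[-1,1]$. The weight of a tree node is the total capacity of the leaves below it.

Give each internal node an auxiliary variable as its value. Form a matrix $K_0$ with two kinds of rows:

* for each internal node, its value minus the weighted mean of the values of its two children;
* for each root, its value.

Let $E$ extend $u$ by computing these weighted means from the leaves upward. The root values of $Eu$ are the entries of $Cu$. So $K_0Eu=0$ for $u\in L$.

Each $u_j$ occurs in at most $8d$ leaves. Hence $\|Eu\|_1\le(1+8dH)\|u\|_1$, and $E$ has $\tilde O(n)$ nonzeros. A row of $K_0$ has at most three nonzeros and absolute sum at most 2. A column has at most $8d$ nonzeros and absolute sum at most $8d$. Therefore $K=K_0/(4\sqrt d)$ has spectral norm at most 1. Induction up each tree gives

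$$\|CJ^Tr\|_\infty\le(H+1)\|K_0r\|_\infty.$$

By (11), $(K,E)$ is a $\kappa$-preconditioner for some $\kappa=\log^{O(1)}n$ with $\kappa\ge4\sqrt d(H+1)\kappa_0$.

It remains to compute a repair of $r$. We follow the residual reduction of [18]. Put $u=J^Tr$ and $\theta=\|Cu\|_\infty$. By (11), the system $Cu'=Cu$ has a solution in the box $\|u'\|_\infty\le\kappa_0\theta$. On this box its residuals have modulus at most $(\kappa_0+1)\theta$. The multiplicative weights method for linear feasibility [2] therefore finds a point $u'$ of the box with $\|C(u-u')\|_\infty\le\theta/2$, using $O(\kappa_0^2\log n)$ products with $C$ and $C^T$.

Replace $u$ by $u-u'$, halve the bound on $\|Cu\|_\infty$, and repeat. After $l$ rounds the total change in the infinity norm is at most $2\kappa_0\theta$, and $\operatorname{dist}_\infty(u,L)\le2^{-l}\kappa_0\theta$. Now cancel $AXu$ exactly, using the identity columns of $A$. By Lemma 3.1(i), this changes $u$ by at most $n^{O(1)}2^{-l}\kappa_0\theta$. For a suitable $l=O(\log n)$, the total change is at most $3\kappa_0\theta\le3\kappa\|Kr\|_\infty$. Theorem 2.5 completes the proof. □

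**Theorem 3.4.** Consider a minimum cost flow problem with at most $n$ arcs and integer costs, capacities and demands of modulus at most $n^{O(1)}$. With high probability, $\tilde O(n)$ operations suffice either to find an optimal integer flow and optimal integer node potentials, or to detect infeasibility.

*Proof.* Delete arcs of zero capacity and isolated nodes, and add dummy arcs if necessary to have $n$ arcs. The problem is then (Q) with an incidence matrix $F$. Let $F_1$ contain its positive entries. Then $A$ is the incidence matrix of a connected network with the row of one root node deleted, and (10) has integer data.

At an iterate $x$, give arc $j$ of this network capacity and coefficient $x_j$. This is a graph model of quality 1. Indeed, if a flow $f$ has the same net outflows as $xu$, then $u-f/x\in L$. By Lemmas 3.1 and 3.3, we reach a gap of at most $\epsilon=1/2$ in $\tilde O(n)$ operations.

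A fractional flow with integer demands can be rounded in $O(n\log n)$ operations, with each entry going up or down to an adjacent integer, so that the demands are preserved and the cost does not increase [12]. The rounded solution has integer cost within $1/2$ of the optimum of (10), so it is optimal. By Lemma 3.1(ii), its penalty variables vanish if and only if (Q) is feasible.

The dual vector $y$ is read from the slacks of the identity columns. For each $\theta\in[0,1)$ the vector $\lfloor y+\theta e\rfloor$ is dual feasible, and the average of its objective value over $\theta$ is the objective value of $y$. The best $\theta$, found by sorting the fractional parts of $y$, therefore gives an integer dual optimum. Its first block satisfies complementary slackness for (Q). □

## 4. GENERALIZED FLOWS

For general matrices with two nonzeros per column, we construct a graph model by rescaling the rows. The scaling is found by $O(\log n)$ applications of Theorem 3.4. Relabeling nodes by means of ordinary flows with logarithmic costs goes back to Truemper [20].

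Let $B$ have $O(n)$ columns $B_j$. Each column has either one nonzero or two nonzeros of opposite signs. Let $10\le\Omega\le n^{O(1)}$, where $\Omega$ is at least the number of columns. Assume that for each row some column has its only nonzero in that row, with modulus at least $1/\Omega$. Then

$$\|w\|_1\le\Omega\|B^Tw\|_1\quad\text{for all }w.\tag{12}$$

Put $\rho=1+\Omega^{-4}$.

**Lemma 4.1.** Suppose that the moduli of the nonzeros of $B$ are integer powers of $\rho$ in $[\Omega^{-3},2\Omega]$. With high probability, in $\tilde O(n)$ operations one can find $\psi$ and $u$ such that $e\le\psi\le n^{O(1)}e$, $Bu\ge0$, and

$$|u_j|\le1,\qquad u_jB_j^T\psi\ge\tfrac12|B_j^T\psi|\quad\text{for all }j.\tag{13}$$

*Proof.* Start with $\psi=e$ and $u_j=\operatorname{sgn}(B_j^Te)$. We proceed in phases that preserve (13) and keep each $\psi_i$ a power of $\rho$. Write

$$\beta_{ij}=|B_{ij}|\psi_i,\qquad u_{ij}=\operatorname{sgn}(B_{ij})u_j,\qquad d_i=\psi_i(Bu)_i=\sum_j\beta_{ij}u_{ij}.$$

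For a column with nonzeros in rows $i$ and $l$, we have $u_{lj}=-u_{ij}$. The second condition in (13) then says that $u_{ij}\ge1/2$ whenever $\beta_{ij}>\beta_{lj}$. Call row $i$ *bad* if $d_i<0$, and let $P=\sum_i\max(d_i,0)$. Initially $P\le4\Omega^2$. By (12) and (13),

$$P\ge u^TB^T\psi\ge\frac{\|\psi\|_\infty}{2\Omega}.\tag{14}$$

*One phase.* Fix an integer $\bar\pi$ such that $\nu=\rho^{\bar\pi}\in[1.05,1.1]$. Form a network on the rows and one extra node $o$, with the following arcs:

* for each column $j$ with two nonzeros, and each ordering $(i,l)$ of its rows with $\beta_{ij}\le\beta_{lj}$, a *column arc* $(i,l)$ of cost $\log_\rho(\beta_{lj}/\beta_{ij})$ and capacity $\beta_{ij}(1-u_{ij})$;
* for each bad row, an arc $(o,i)$ of cost $-\bar\pi$ and capacity $\nu|d_i|$;
* for each other row, an arc $(i,o)$ of cost 0 and capacity $d_i$.

Round the capacities to multiples of $\iota=\Omega^{-5}$, upward for arcs leaving $o$ and downward for the others. Theorem 3.4 gives a minimum cost circulation $f$ and optimal integer potentials $\pi$, which we normalize by $\pi_o=0$.

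Optimal potentials are the minimizers of

$$\sum_{(i,l)}\operatorname{cap}(i,l)\max\{\pi_i-\pi_l-\operatorname{cost}(i,l),0\}.$$

Projecting every $\pi_i$ onto $[0,\bar\pi]$ increases no term, so we may assume $0\le\pi_i\le\bar\pi$. We may also cancel opposite flows on the two arcs of a column, since both then have cost zero. Arcs with negative reduced cost $\operatorname{cost}(i,l)-\pi_i+\pi_l$ are saturated, and arcs with positive reduced cost are empty.

Denote new values by primes. Set $\psi_i'=\rho^{\pi_i}\psi_i$. For each column arc $(i,l)$ that carries flow, increase $u_{ij}$ by $f_{il}/\beta_{ij}'$.

*Condition (13) is preserved.* Since $\beta_{ij}'\ge\beta_{ij}$, the capacities ensure $|u_j'|\le1$. Columns with one nonzero keep their value of $u_j$. The reduced cost of a column arc $(i,l)$ is $\log_\rho(\beta_{lj}'/\beta_{ij}')$.

Suppose that $\beta_{ij}'>\beta_{lj}'$. Then the arc $(l,i)$, if present, is empty. If $\beta_{ij}>\beta_{lj}$, then $u_{ij}'=u_{ij}\ge1/2$. Otherwise the arc $(i,l)$ is present and saturated, and

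$$1-u_{ij}'\le(1-u_{ij})(1-1/\nu)+\iota\Omega^3<\tfrac12.$$

*The number of phases.* Flow conservation gives

$$d_i'=\rho^{\pi_i}d_i+f_{oi}-f_{io}+\ell_i,\qquad\ell_i=\sum_{\text{column arcs }(l,i)}f_{li}\Big(1-\frac{\beta_{ij}'}{\beta_{lj}'}\Big),$$

where absent arcs have zero flow. On an arc $(l,i)$ carrying flow, $\rho^{\pi_i-\pi_l}\le\beta_{ij}'/\beta_{lj}'\le1$. Hence $\ell_i\ge0$. If $\Phi$ is the total flow through $o$, then

$$\sum_i\ell_i\le\log\rho\sum_{\text{column arcs }(l,i)}f_{li}(\pi_l-\pi_i)=\log\rho\sum_i\pi_i(f_{oi}-f_{io})\le0.1\Phi.$$

If row $i$ is not bad, then $f_{io}\le d_i$, and either $\pi_i=0$ or $(i,o)$ is saturated. Thus

$$0\le\rho^{\pi_i}d_i-f_{io}\le d_i-0.9f_{io}+\iota.$$

In particular, the row does not become bad.

If row $i$ is bad and $\pi_i=\bar\pi$, then $\rho^{\pi_i}d_i+f_{oi}\le\iota$. If it is bad and $\pi_i<\bar\pi$, then $(o,i)$ is saturated and

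$$0\le\rho^{\pi_i}d_i+f_{oi}\le0.1f_{oi}+\iota.$$

In this last case the row ceases to be bad. Summing over the rows gives $P'\le P-0.7\Phi+\Omega\iota\le P+1$.

A row that is still bad after $k$ phases has $\psi_i=\nu^k$. By (14), $\nu^k\le2\Omega(4\Omega^2+k)$. So no row is bad after $O(\log n)$ phases. In particular, $\psi$ stays polynomially bounded, and so do the integer data of all the flow problems. □

The next lemma shows that, after this scaling, the imbalance between the two entries of a column can be treated as a separate edge.

**Lemma 4.2.** Suppose that all entries of $B$ have modulus at most $\Omega$. With high probability, in $\tilde O(n)$ operations one can find $\psi$ with $e\le\psi\le n^{O(1)}e$ such that, for all $y$,

$$\sum_j|B_j^T\psi|\min_{i:B_{ij}\ne0}|y_i|\le O(\log n)\,\|B^T(\psi y)\|_1.\tag{15}$$

*Proof.* Put $w=\psi y$. Round the modulus of every nonzero of $B$ up to the next power of $\rho$ that is at least $\Omega^{-3}$. Each entry changes by at most $2\Omega^{-3}$. For any $\psi$, both the left side of (15) and $\|B^Tw\|_1$ then change by at most $2\Omega^{-2}\|w\|_1$, which is at most $\|B^Tw\|_1$ by (12). It therefore suffices to treat the rounded matrix. Take $\psi$ and $u$ from Lemma 4.1.

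Because of the sign pattern of $B$, replacing $y$ by $|y|$ does not increase $\|B^Tw\|_1$. So assume $y\ge0$, and let $y_{(j)}$ denote the minimum in (15).

For $t>0$, put $\chi=\max(\psi,w/t)$. A difference of two maxima lies between the corresponding differences, so $B_j^T\chi$ lies between $B_j^T\psi$ and $B_j^Tw/t$. Thus

$$B_j^T(\chi-\psi)=\theta_j\big(B_j^Tw/t-B_j^T\psi\big),\qquad0\le\theta_j\le1,$$

and we may take $\theta_j=1$ when $y_{(j)}>t$. Since $(\chi-\psi)^TBu\ge0$, condition (13) gives

$$\sum_{j:\,y_{(j)}>t}|B_j^T\psi|\le\frac2t\|B^Tw\|_1.\tag{16}$$

The left side of (15) is the integral of the left side of (16) over $0<t<\|y\|_\infty$. Let $Z=\Omega\|B^T\psi\|_1$, so that $1\le Z\le n^{O(1)}$. The range $t\le\|y\|_\infty/Z$ contributes at most $\|y\|_\infty/\Omega\le\|B^Tw\|_1$. By (16), the remaining range contributes at most $2\log Z\,\|B^Tw\|_1$. □

**Theorem 4.3.** Let (Q) be feasible, with at most two nonzeros per column and polynomially bounded data, and let $n^{-O(1)}\le\epsilon\le1$. With high probability, in $\tilde O(n)$ operations one can find $\hat x$ such that

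$$0\le\hat x\le q,\qquad\|F\hat x-b\|_1\le\epsilon,\qquad c^T\hat x\le\mathrm{opt}+\epsilon.$$

*Proof.* By Lemmas 3.1 and 3.3, it suffices to construct a graph model of quality $O(\log n)$ at each iterate.

We first remove columns with two entries of equal sign by the standard doubling (see [9]). Write $AX=B'+B''$, where $B''$ contains one entry from each such column. Put

$$B=\begin{pmatrix}B'&-B''\\-B''&B'\end{pmatrix}.$$

By Lemma 3.1(i), this matrix satisfies the assumptions of Lemma 4.2 for some $\Omega=n^{O(1)}$. With $\hat u=(u,-u)$,

$$B\hat u=(AXu,-AXu),\qquad B^T(w,-w)=(XA^Tw,-XA^Tw).\tag{17}$$

Take $\psi$ from Lemma 4.2. The vertices of the model are the rows of $B$ and one extra vertex $o$. Using unit vectors $e_i$, write

$$\psi B_j=\pm\big(\beta_2(e_i-e_l)+(\beta_1-\beta_2)e_i\big),\qquad\beta_1\ge\beta_2\ge0.$$

Represent this column by two edges:

* an edge $(i,l)$ of capacity $\beta_2+\Omega^{-2}$, carrying $\pm\beta_2\hat u_j$;
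* an edge $(i,o)$ of capacity $\beta_1-\beta_2+\Omega^{-2}$, carrying $\pm(\beta_1-\beta_2)\hat u_j$.

For a column with one nonzero, $\beta_2=0$ and the first edge is omitted. The graph is connected, and each entry of $u$ is used by at most four edges. The net outflows at the rows form the vector $\psi(B\hat u)$. Hence every $u\in L$ induces a circulation.

For any $y$ we have

$$\begin{aligned}
(\beta_1-\beta_2)|y_i|&\le|\beta_1y_i-\beta_2y_l|+(\beta_1-\beta_2)\min(|y_i|,|y_l|),\\
\beta_2|y_i-y_l|&\le|\beta_1y_i-\beta_2y_l|+(\beta_1-\beta_2)|y_i|.
\end{aligned}$$

Here $\beta_1-\beta_2=|B_j^T\psi|$ and $|\beta_1y_i-\beta_2y_l|=|B_j^T(\psi y)|$. Put $y_o=0$, sum over the columns, and use (15). The added capacities $\Omega^{-2}$ contribute at most $3\|y\|_\infty/\Omega$, which is controlled by (12). We obtain, with $\Lambda=O(\log n)$,

$$\sum_{\text{edges }(i,l)}\operatorname{cap}(i,l)\,|y_i-y_l|\le\Lambda\|B^T(\psi y)\|_1.\tag{18}$$

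Suppose now that a flow of congestion $\theta$ has the same net outflows as the flow induced by $u$. By (18),

$$(\psi y)^TB\hat u\le\theta\Lambda\|B^T(\psi y)\|_1\quad\text{for all }y.$$

Choose $\psi y=(w,-w)$. By (17), $u^TXA^Tw\le\theta\Lambda\|XA^Tw\|_1$ for all $w$. The vectors $XA^Tw$ fill $L^\perp$, so duality gives $\operatorname{dist}_\infty(u,L)\le\Lambda\theta$. □

## 5. CONCLUDING REMARKS

We have shown that the target of the adaptive long step algorithm can be reached, within a constant factor and inside the large neighborhood, by a nearly linear number of coordinate corrections. For a general matrix, the remaining cost of an iteration is that of one projection. For ordinary and generalized networks with polynomially bounded data, a family of cuts in an undirected graph replaces the projection, and the total number of operations is nearly linear.

Our bounds count exact real operations, and we have not analysed rounding errors. We have not optimized the constants or the powers of $\log n$, and we report no numerical experiments. A deterministic version of Theorem 3.2 with the same bounds would make Theorems 3.4 and 4.3 deterministic as well.
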